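# Fictitious play in large and infinite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fictitious play distributes regret among the players of a network of zero-sum games. On every graph and at every horizon, the worst-case distributions are described, up to a universal constant, by a system of cut inequalities. As a result, the worst-case time to reach an ε-equilibrium in continuous time is of the order of the number of edges divided by ε. With unit stakes, convergence can fail on every infinite connected graph of bounded degree, and all regrets can stay above a common positive bound if and only if the graph is non-amenable. For smooth fictitious play, we determine the exact level of noise that restores convergence. It is zero on lattices, equals ν − 2 on the ν-regular tree, and is positive on a Cayley graph precisely when growth is exponential.

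*JEL classification:* C72, D83, D85

*Keywords:* Fictitious play, Zero-sum networks, Minimum cuts, Amenability, Logit equilibrium, Branching number

## 1. Introduction

Under fictitious play (Brown, 1951; Robinson, 1951), each player best responds to the empirical frequencies of her opponents' past choices. Ewerhart and Valkanova (2020) proved that this process converges in every finite zero-sum network. Call a player's *regret* the amount she could gain by deviating from the current profile of empirical frequencies. Their proof shows that, in continuous time, the sum of all regrets equals a constant divided by the elapsed time τ. This conservation law does not say who holds the regret. They note after their Corollary 1 that an individual might learn more slowly in a larger network, and they suspect in footnote 10 that finiteness is needed.

We ask which distributions of regret fictitious play can produce on a given graph. Give each edge a *stake*, which bounds the payoffs of the game played on it. Our first main result is that regret can be moved through the network like a commodity, with the stakes acting as capacities. Up to a constant, a group of players can hold no more regret than the stakes on its boundary plus its total stakes divided by τ. Conversely, every distribution that respects these inequalities can be reached or exceeded, up to a universal constant. A finite network can therefore concentrate its regret on one player, and an infinite network can import regret from infinity forever.

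Our second main result concerns players who respond with noise of level η, as in logit fictitious play. We define a geometric constant Λ of the weighted graph. If η > Λ, every zero-sum network has a unique perturbed equilibrium, which is learned from every prior. If η < Λ, convergence fails for a topologically generic prior in some network of matching-pennies games. Finite graphs have Λ = 0, so this phase transition does not appear in the theory of finite networks.

*Related literature.* Our upper bounds localize the Lyapunov functions of Harris (1998) and Hofbauer and Hopkins (2005). Viossat and Zapechelnyuk (2013) emphasize that the underlying envelope argument applies to each player separately. Known examples of slow convergence in zero-sum games rely on discrete time (Daskalakis and Pan, 2014; Wang, 2025; Abernethy et al., 2026), whereas ours arise already in continuous time.

Smooth fictitious play goes back to Fudenberg and Kreps (1993); see also Hofbauer and Sandholm (2002). For noisy learning in finite zero-sum networks, see Leonardos et al. (2021), Hu et al. (2023), and Faizal et al. (2024). Hussain et al. (2024) give sufficient noise levels for finite networks that need not be zero-sum. Blume (1993) and Morris (2000) study other adjustment processes on infinite graphs. To our knowledge, neither the cut characterization nor the threshold has been considered before.

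Several ideas come from outside game theory. The link between non-amenability and Ponzi schemes is due to Block and Weinberger (1992). Comparing boundary flux with dissipation follows Gallay and Slijepčević (2001). Our category argument resembles that of Godefroy and Shapiro (1991).

Section 2 sets up the model. Sections 3 and 4 treat exact and smooth best responses, Section 5 turns to discrete time, and Section 6 lists what remains open. An Appendix states the results that we quote.

## 2. Preliminaries

### 2.1. Network games

Let $(V,E)$ be a connected, locally finite, undirected graph with at least two players. It may be infinite. Each edge has a stake $c_{ij}=c_{ji}>0$, and $c_{ij}=0$ for non-neighbors. Put $d_i=\sum_j c_{ij}$, and assume that $D=\sup_i d_i<\infty$. With *unit stakes*, every edge has stake one, so degrees are bounded. For finite $S\subseteq V$, write

$$d(S)=\sum_{i\in S}d_i,\qquad c(\partial S)=\sum_{i\in S,\,j\notin S}c_{ij},$$

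and likewise for other functions on players or edges. The *Cheeger constant* is $\chi=\inf_{S\neq\varnothing} c(\partial S)/|S|$. The graph is *non-amenable* if $\chi>0$.

A *zero-sum network* consists of finite strategy sets $X_i$ and payoff matrices $A_{ij}=-A_{ji}^{\top}$ with entries in $[-c_{ij},c_{ij}]$. We require each bilateral game to be zero-sum because the total payoff of infinitely many players is undefined. The space $\Delta=\prod_i\Delta(X_i)$ of mixed profiles carries the product topology, in which it is compact and metrizable. Player $i$'s payoff vector, payoff, and regret are

$$p_i(\mu)=\sum_jA_{ij}\mu_j,\qquad u_i(\mu)=\mu_i\cdot p_i(\mu),\qquad r_i(\mu)=\max_{x\in X_i}p_i(\mu)_x-u_i(\mu).$$

A profile is an ε-equilibrium if $r_i\le\varepsilon$ for all $i$.

Let $\|\cdot\|$ denote the $\ell^1$ norm on $\mathbb R^{X_i}$. Edges inside a finite set $S$ cancel, so for any vectors $\xi_i\in\mathbb R^{X_i}$,

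$$\Big|\sum_{i\in S}\xi_i\cdot p_i(\xi)\Big|\le\sum_{i\in S,\,j\notin S}c_{ij}\|\xi_i\|\|\xi_j\|.\tag{1}$$

### 2.2. Continuous-time fictitious play

A measurable path $m:[0,\infty)\to\Delta$ generates beliefs $\alpha(\tau)=\frac1\tau\int_0^\tau m(t)\,dt$. We call $\alpha(1)$ the *prior*.

**Definition 1** *(CTFP).* The path $m$ is a continuous-time fictitious play if $m_i(\tau)$ is a best response to $\alpha(\tau)$ for all $i$ and all $\tau\ge1$.

A network has the *CTFP property* if, along every CTFP, all accumulation points of beliefs are Nash equilibria. Equivalently, each player's regret tends to zero.

### 2.3. Flows

The first part of the next lemma is a version of Gale's (1957) feasibility theorem.

**Lemma 1.** *Let $k_{ij}=k_{ji}\ge0$ be capacities on the edges, and let $g\in\mathbb R^V$ satisfy $g(S)\le k(\partial S)$ for all finite $S$.*

*(i) There are $f_{ij}=-f_{ji}$ with $|f_{ij}|\le k_{ij}$ and $\sum_jf_{ij}\ge g_i$ for all $i$.*

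*(ii) If $g\ge0$, then $f$ can be chosen with $\sum_jf_{ij}=g_i$. There are also $w_{ij}=w_{ji}$ with $|w_{ij}|\le k_{ij}$ and $\sum_jw_{ij}=g_i$.*

**Proof.** Let $\varphi:V\to\mathbb R_+$ have finite support. Integrating the hypothesis over the sets $\{\varphi>t\}$ gives

$$\sum_i\varphi_ig_i\le\sum_{\{i,j\}\in E}k_{ij}|\varphi_i-\varphi_j|.\tag{2}$$

The right side is the maximum of $\sum_i\varphi_i\sum_jf_{ij}$ over antisymmetric $f$ with $|f|\le k$. By the separating hyperplane theorem, any finitely many of the constraints in (i) can be met. By compactness, all can.

If $g\ge0$ and $\varphi$ has arbitrary signs, apply (2) to $|\varphi|$. This bounds $\sum_i\varphi_ig_i$ by both $\sum k_{ij}|\varphi_i-\varphi_j|$ and $\sum k_{ij}|\varphi_i+\varphi_j|$. These are the corresponding maxima over antisymmetric and symmetric arrays. The same argument now gives (ii). □

## 3. The distribution of regret

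For $1\le\tau\le\infty$, let

$$\mathcal R_\tau=\Big\{\rho\in\mathbb R_+^V:\ \rho(S)\le c(\partial S)+\frac{d(S)}{\tau}\ \text{ for all finite }S\Big\}.$$

### 3.1. Finite horizons

**Proposition 1.** *(i) Along any CTFP in any zero-sum network, for all finite $S$ and all $\tau\ge1$,*

$$\sum_{i\in S}r_i(\alpha(\tau))\le2c(\partial S)+\frac{d(S)}{\tau}.\tag{3}$$

*In particular, the vector of regrets lies in $2\mathcal R_\tau$.*

*(ii) Let $3\le\tau<\infty$ and $\rho\in\mathcal R_\tau$. There is a zero-sum network with three strategies per player, and a CTFP, such that $r_i(\alpha(\tau))\ge\rho_i/12$ for all $i$. Best responses are unique except at one instant. If $V$ is finite, every CTFP with the same prior generates the same beliefs.*

**Proof.** *(i)* The function $M_i(t)=\max_x\int_0^tp_i(m(t'))_x\,dt'$ is Lipschitz. At almost every $t>1$, each integral that attains the maximum has the same derivative as $M_i$, since their difference has an extremum there. As $m_i(t)$ is supported on maximizers, $M_i'(t)=u_i(m(t))$ almost everywhere. By (1),

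$$\sum_{i\in S}M_i(\tau)\le d(S)+\tau\,c(\partial S).$$

Now use $r_i(\alpha(\tau))=M_i(\tau)/\tau-u_i(\alpha(\tau))$, and apply (1) again.

*(ii)* Write $\tau=1+2T$, so that $T\ge1$. Lemma 1(i) provides an antisymmetric $f$ with $|f|\le c$ and

$$e_i:=\sum_jf_{ij}\ge\rho_i-d_i/\tau.$$

Put $\beta_i=e_i/d_i+1/T$, so that $|\beta_i|\le2$. Let $X_i=\{+1,-1,*\}$. For $x,y\in\{\pm1\}$, define

$$5A_{ij}(x,y)=f_{ij}xy-c_{ij}\beta_ix+c_{ij}\beta_jy,$$

$$5A_{ij}(x,*)=c_{ij}(4+x),\qquad 5A_{ij}(*,y)=-c_{ij}(4+y),\qquad A_{ij}(*,*)=0.$$

These games are zero-sum and respect the stakes. Strategy $*$ is strictly dominated by the even mixture of $\pm1$. Like the dummy action in Wang (2025), it serves only to set initial payoffs.

Let everybody play $*$ on $[0,1)$. For $t\ge1$, let $x_i(t)\in[-1,1]$ be the mean of $m_i(t)$. The cumulative payoff advantage of $+1$ over $-1$ is $\frac25z_i(t)$, where

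$$z_i(1)=d_i,\qquad z_i'=\sum_jf_{ij}x_j-e_i-d_i/T.\tag{4}$$

While everybody plays $+1$, we have $z_i'=-d_i/T$, so all $z_i$ reach zero at time $1+T$. While everybody plays $-1$, we have $z_i'=-q_i$, where

$$q_i=2e_i+d_i/T>2\rho_i$$

because $\tau>2T$. Hence playing $+1$ on $[1,1+T)$ and $-1$ afterwards is a CTFP, with ties only at $1+T$.

At time $\tau$, strategy $+1$ has frequency $T/\tau\ge1/3$ and falls short of the best response by $\frac25q_iT/\tau$. Therefore

$$r_i(\alpha(\tau))\ge\tfrac25q_i(T/\tau)^2\ge\tfrac4{45}\rho_i\ge\tfrac1{12}\rho_i.$$

Finally, let $V$ be finite. Play is forced until time $1+T$. Put $H=\sum_i(|z_i|+z_i)$. The envelope argument from (i), equation (4), and the antisymmetry of $f$ give, almost everywhere,

$$H'=\sum_i(1+x_i)\Big(\sum_jf_{ij}(1+x_j)-q_i\Big)=-\sum_iq_i(1+x_i).$$

Since $H\ge0$ and $H(1+T)=0$, everybody plays $-1$ at almost all later times. □

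Intuitively, each player is endowed with regret of order $d_i/\tau$, and the flow $f$ delivers it to the chosen recipients. Delivering it to a single player settles the effect of network size.

**Corollary 1.** *Consider any finite connected graph with unit stakes and $|E|$ edges, and let $0<\varepsilon\le1/21$. Beliefs always form an ε-equilibrium once $\tau\ge2|E|/\varepsilon$. For any given player, there is a zero-sum network and a prior from which her regret at time $|E|/(7\varepsilon)$ exceeds ε.*

**Proof.** For the first claim, take $S=V$ in (3). For the second, let $\rho$ equal $14\varepsilon$ at the given player and zero elsewhere. Every nonempty proper subset has $c(\partial S)\ge1$, and $d(V)/\tau=14\varepsilon$ at the stated time. So Proposition 1(ii) applies. □

### 3.2. The long run

By (3), all accumulation points of the regret vector lie in $2\mathcal R_\infty$. Conversely, regrets of that order can be maintained forever.

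**Proposition 2.** *Let $\rho\in\mathcal R_\infty$ be nonzero. There is a zero-sum network with three strategies per player, and a CTFP, such that $r_i(\alpha(\tau))\ge\rho_i/12$ for all $i$ and all $\tau\ge1$. Best responses are unique except at $\tau=1,2,4,\dots$*

**Proof.** Choose $o$ with $\rho_o>0$, and fix a path from a player $j$ to $o$. A finite set containing $j$ either contains $o$ or has an edge of this path in its boundary. Hence a positive multiple of the $j$-th unit vector lies in $\mathcal R_\infty$. A countable convex combination of these vectors gives a strictly positive $\rho^+\in\mathcal R_\infty$.

Apply Lemma 1(ii) with $k=c$ and $g=\frac34\rho+\frac14\rho^+$, and define

$$A_{ij}=\frac{f_{ij}(B+B^\top)+w_{ij}(B-B^\top)}{4},\qquad B=\begin{pmatrix}0&-2&1\\1&0&-2\\-2&1&0\end{pmatrix}.$$

Then $A_{ji}=-A_{ij}^\top$, the entries are bounded by $c_{ij}$, and $\sum_jA_{ij}=g_iB/2$. If all beliefs equal the same vector $a$, player $i$'s payoff vector is $g_iBa/2$.

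We now follow the Shapley triangle of $B$ (cf. Gaunersdorfer and Hofbauer, 1995). Let the common prior be $(1,2,4)/7$, and let everybody play strategy 1 on $[1,2)$. Then

$$\tau Ba(\tau)=(0,\ \tau-2,\ 2-2\tau),$$

so strategy 1 is optimal, and uniquely so on $(1,2)$. Moreover, $a(2)=(4,1,2)/7$ is a cyclic shift of the prior. Since $B$ is invariant under this shift, play continues with strategy 2 on $[2,4)$, strategy 3 on $[4,8)$, and so on. Throughout, $\max_x(Ba)_x=0$.

Let $\pi\ge1/3$ be the largest coordinate of a mixed strategy $a$. Some entry of $Ba$ is at least $3\pi-2$, and $-a\cdot Ba=\sum_{x<y}a_xa_y\ge\pi(1-\pi)$. So whenever $\max_x(Ba)_x\ge0$,

$$\max_x(Ba)_x-a\cdot Ba\ \ge\ \max\{0,3\pi-2\}+\pi(1-\pi)\ \ge\ \tfrac29.\tag{5}$$

It follows that $r_i\ge g_i/9\ge\rho_i/12$. □

The construction is a Ponzi scheme. Every bilateral game is zero-sum, yet each player faces the non-zero-sum game $B$, because the imbalance is passed on to infinity.

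**Corollary 2.** *(i) All zero-sum networks with given stakes have the CTFP property if and only if each player belongs to finite sets $S$ with arbitrarily small $c(\partial S)$. With unit stakes, this holds if and only if $V$ is finite.*

*(ii) The supremum of $\inf_i\liminf_{\tau\to\infty}r_i(\alpha(\tau))$ over all zero-sum networks and all CTFPs lies between $\chi/12$ and $2\chi$.*

**Proof.** Sufficiency in (i) and the upper bound in (ii) follow from (3). If the condition in (i) fails for some player, a positive multiple of her unit vector lies in $\mathcal R_\infty$. The constant vector $\chi$ always lies in $\mathcal R_\infty$. Apply Proposition 2 to these vectors. □

## 4. Smooth fictitious play

### 4.1. The critical level of noise

A *perturbation of strength* $\eta>0$ is a continuous function $h_i:\Delta(X_i)\to\mathbb R$ with two properties. First, it is continuously differentiable on the relative interior, and for interior $\xi$ and all $\xi'$,

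$$h_i(\xi')\ge h_i(\xi)+\nabla h_i(\xi)\cdot(\xi'-\xi)+\tfrac\eta2\|\xi'-\xi\|^2.\tag{6}$$

Second, for every $p$, the maximizer $Q_i(p)$ of $\xi\cdot p-h_i(\xi)$ is interior.

By Pinsker's inequality, $h_i(\xi)=\eta\sum_x\xi_x\log\xi_x$ qualifies. It yields the *logit* response, with $Q_i(p)_x$ proportional to $e^{p_x/\eta}$. In general, (6) and the first-order conditions give

$$\eta\|Q_i(p)-Q_i(p')\|^2\le(Q_i(p)-Q_i(p'))\cdot(p-p').\tag{7}$$

Under *smooth fictitious play*, $m_i=Q_i(p_i(\alpha))$ for $\tau\ge1$. In this section, time is measured by $s=\log\tau$, so that

$$\dot\alpha_i=Q_i(p_i(\alpha))-\alpha_i.\tag{8}$$

The rest points of (8) are the *perturbed equilibria*.

By (7) and $D<\infty$, the vector field is globally Lipschitz in each of the norms $\sup_i\|\xi_i\|$ and $(\sum_i\|\xi_i\|^2)^{1/2}$. Hence solutions exist and are unique, forward and backward in time. Forward solutions stay in $\Delta$ and are interior for $s>0$. They also depend continuously on the prior in the product topology, because they are equicontinuous and coordinatewise limits of solutions are solutions.

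**Definition 2.** The *critical noise* $\Lambda$ is the supremum of all $\lambda\ge0$ for which some nonzero $v:V\to[0,1]$ satisfies

$$\lambda\sum_{i\in S}v_i^2\le\sum_{i\in S,\,j\notin S}c_{ij}v_iv_j\qquad\text{for all finite }S.\tag{9}$$

Thus $\Lambda$ is a Cheeger constant, maximized over bounded reweightings of the players.

**Proposition 3.** *Let $\eta>\Lambda$. Every zero-sum network with perturbations of strength η has a unique perturbed equilibrium $\mu^*$. For each player, $\alpha_i(s)\to\mu_i^*$ uniformly over priors.*

**Proof.** Let $\delta$ be the difference of two perturbed equilibria. By (7), $\eta\|\delta_i\|^2\le\delta_i\cdot p_i(\delta)$. By (1), the function $v_i=\|\delta_i\|/2$ then satisfies (9) with $\lambda=\eta$. Hence $\delta=0$.

For existence and convergence, define the perturbed regret

$$W_i(\mu)=\max_\xi\{\xi\cdot p_i(\mu)-h_i(\xi)\}-\mu_i\cdot p_i(\mu)+h_i(\mu_i).$$

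It is continuous on $\Delta$, hence bounded. Along a solution, the first-order condition for $m_i$ and (6) give

$$W_i=h_i(\alpha_i)-h_i(m_i)-\nabla h_i(m_i)\cdot(\alpha_i-m_i)\ge\tfrac\eta2\|\dot\alpha_i\|^2.\tag{10}$$

By the envelope theorem, for $s>0$,

$$\dot W_i=\dot\alpha_i\cdot p_i(\dot\alpha)-(\nabla h_i(m_i)-\nabla h_i(\alpha_i))\cdot(m_i-\alpha_i).$$

The last product equals $W_i+h_i(m_i)-h_i(\alpha_i)-\nabla h_i(\alpha_i)\cdot(m_i-\alpha_i)$. Using (6) once more,

$$\dot W_i+W_i+\tfrac\eta2\|\dot\alpha_i\|^2\le\dot\alpha_i\cdot p_i(\dot\alpha).\tag{11}$$

Choose $\theta\in(0,1)$ with $\lambda:=\eta(1-\theta/2)>\Lambda$. By (10), the left side of (11) is at least $\dot W_i+\theta W_i+\lambda\|\dot\alpha_i\|^2$. Define $v_i(t)\in[0,2]$ by

$$v_i(t)^2=\int_0^t\theta e^{-\theta(t-s)}\|\dot\alpha_i(s)\|^2ds.$$

Multiply the inequality by $\theta e^{-\theta(t-s)}$, integrate, and sum over a finite set $S$. By (1) and the Cauchy–Schwarz inequality,

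$$\sum_{i\in S}\big[\theta W_i(\alpha(t))+\lambda v_i(t)^2\big]\le\theta e^{-\theta t}\sum_{i\in S}W_i(\alpha(0))+\sum_{i\in S,\,j\notin S}c_{ij}v_i(t)v_j(t).$$

Take any sequence of priors and any sequence of times tending to infinity. Along a subsequence, $\alpha(t)\to\mu$ and $v(t)\to v$ coordinatewise. In the limit,

$$\sum_{i\in S}\big[\theta W_i(\mu)+\lambda v_i^2\big]\le\sum_{i\in S,\,j\notin S}c_{ij}v_iv_j\qquad\text{for all finite }S.$$

Thus $v/2$ satisfies (9) with $\lambda>\Lambda$, which forces $v=0$. Then $W_i(\mu)=0$ for all $i$, so $\mu$ is the unique perturbed equilibrium. As the sequences were arbitrary, convergence is uniform over priors. □

For the converse, we use the fact that finite disturbances die out at every level of noise.

**Lemma 2.** *Let $\eta>0$. If the prior agrees with a perturbed equilibrium $\mu^*$ outside a finite set of players, then $\sum_i\|\alpha_i(s)-\mu_i^*\|^2\to0$.*

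**Proof.** By the Lipschitz property, $\alpha-\mu^*$ and $\dot\alpha$ are bounded in $\ell^2$ on bounded time intervals. Multiply (11) by $e^s$, integrate, sum over $S$, and let $S$ increase to $V$. The boundary term from (1) vanishes by dominated convergence. Therefore

$$\sum_iW_i(\alpha(s))\le e^{-s}\sum_iW_i(\alpha(0)),$$

where the right side has only finitely many nonzero terms. By (10), the $\ell^2$ norm of $\dot\alpha$ is $O(e^{-s/2})$. So $\alpha-\mu^*$ converges in $\ell^2$ to some $\delta$, and $\mu^*+\delta$ is a perturbed equilibrium. Summing (7) over all players gives $\eta\sum_i\|\delta_i\|^2\le\sum_i\delta_i\cdot p_i(\delta)=0$. □

A *matching-pennies network* has $X_i=\{\pm1\}$ and $A_{ij}(x,y)=F_{ij}xy$, where $F$ is antisymmetric and $|F|\le c$. A set of priors is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense.

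**Proposition 4.** *Let $0<\eta<\Lambda$.*

*(i) There is a matching-pennies network with several logit equilibria at noise η in which, for a residual set of priors, beliefs under logit fictitious play do not converge.*

*(ii) There is a matching-pennies network with perturbations of strength η in which, for a residual set of priors, beliefs do not even converge to the set of perturbed equilibria.*

**Proof.** Choose $\lambda>\eta$ and a nonzero $v$ satisfying (9). Suppose that $0\le\ell_i\le\lambda v_i$ for all $i$. Apply Lemma 1(ii) with $k_{ij}=c_{ij}v_iv_j$ and $g_i=v_i\ell_i$. Put $F_{ij}=f_{ij}/(v_iv_j)$, with $F_{ij}=0$ if $v_iv_j=0$. This defines a matching-pennies network with $Fv=\ell$.

Identify each mixed strategy with its mean $a_i\in[-1,1]$. The $\ell^1$ distance between mixed strategies is then the distance between their means.

*(i)* Logit fictitious play reads $\dot a=\tanh(Fa/\eta)-a$. Choose $\kappa\in(0,1)$ such that $\eta\operatorname{artanh}z\le\lambda z$ on $[0,\kappa]$, and take $\ell_i=(\eta/\kappa)\operatorname{artanh}(\kappa v_i)$. Then both $0$ and $\kappa v$ are equilibria.

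Fix an open neighborhood of either equilibrium and a time $T$. The priors whose paths visit that neighborhood after $T$ form an open set. By Lemma 2, this set contains all finite modifications of the equilibrium, so it is dense. Intersect over countable neighborhood bases and integer $T$. For a residual set of priors, beliefs then accumulate at both equilibria.

*(ii)* Take $\ell=\lambda v$. Let $\psi$ be the odd function with

$$\psi(z)=z\ \text{ on }[0,\tfrac12],\qquad\psi(z)=1-\tfrac12e^{1-2z}\ \text{ on }[\tfrac12,\infty).$$

Since $\psi$ is increasing and 1-Lipschitz, and its inverse is integrable on $(-1,1)$, the function $h(a)=\eta\int_0^a\psi^{-1}$ is a perturbation of strength $\eta$. The dynamics is $\dot a=\psi(Fa/\eta)-a$.

Put $\gamma=\lambda/\eta-1>0$ and $\kappa=\eta/(4\lambda)$, and choose $o$ with $v_o>0$. Let $O_T$ be the set of priors for which $\dot a_o(s)>\gamma\kappa v_o/2$ at some $s>T$. This set is open, and we claim that it is dense.

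It suffices to approximate priors $a(0)$ that have finite support and entries in $(-1,1)$. By Lemma 2, $a(s)\to0$ uniformly over players. Choose $T_0>T$ such that $|(Fa(s))_i|\le\eta/4$ for all $i$ and all $s\ge T_0$. For $0<\delta<\kappa$, let $\tilde a$ be the solution with $\tilde a(T_0)=a(T_0)+\delta v$. As $\delta\to0$, we have $\tilde a(0)\to a(0)$ in the supremum norm. In particular, $\tilde a(0)$ is a valid prior for small $\delta$.

Define $s_\delta$ by $\delta e^{\gamma(s_\delta-T_0)}=\kappa$. On $[T_0,s_\delta]$,

$$\tilde a(s)=a(s)+\delta e^{\gamma(s-T_0)}v.$$

Indeed, along this path all arguments of $\psi$ lie in $[-\frac12,\frac12]$, where the dynamics is linear, and $Fv=\lambda v$. Player $o$'s velocity at $s_\delta$ is therefore $\dot a_o(s_\delta)+\gamma\kappa v_o$. This tends to $\gamma\kappa v_o$ as $\delta\to0$, which proves the claim.

For a prior in $\bigcap_{T\in\mathbb N}O_T$, compactness yields an accumulation point of beliefs at which the vector field does not vanish. □

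### 4.2. The geometry of the threshold

Fix a player $o$, and let $|i|$ be the distance from $o$ to $i$. Define the *branching number*

$$\mathrm{br}=\inf\Big\{b>1:\ \inf_{S\ni o\text{ finite}}\ \sum_{i\in S,\,j\notin S}c_{ij}b^{-|i|}=0\Big\}.$$

For infinite trees with unit stakes, this is the notion of Lyons (1990). Taking $S$ to be a ball shows that br is at most the growth rate $\limsup_R|\{i:|i|\le R\}|^{1/R}$.

Let $\|c\|\le D$ be the operator norm of $(c_{ij})$ on $\ell^2(V)$, and put $\Phi(b)=\sqrt b-1/\sqrt b$.

**Proposition 5.** *We have $\chi\le\Lambda\le\frac12\|c\|\,\Phi(\mathrm{br})$. On a tree with unit stakes, also $\Lambda\ge\Phi(\mathrm{br})$.*

**Proof.** The first inequality follows from $v\equiv1$.

Next, put $\omega_i=b^{-|i|}$ for $b>1$. Neighbors satisfy $|\omega_i-\omega_j|\le\Phi(b)\sqrt{\omega_i\omega_j}$. Hence, for finitely supported $y\ge0$,

$$\sum_{\{i,j\}\in E}c_{ij}|\omega_i-\omega_j|y_iy_j\le\tfrac12\|c\|\,\Phi(b)\sum_i\omega_iy_i^2.\tag{12}$$

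Let $b>\mathrm{br}$, and let $\lambda$ and $v\neq0$ satisfy (9). Apply (2) with $k_{ij}=c_{ij}v_iv_j$, $g_i=\lambda v_i^2$, and $\varphi=\omega\mathbf 1_S$. Using (12) for the edges inside $S$,

$$\big(\lambda-\tfrac12\|c\|\,\Phi(b)\big)\sum_{i\in S}\omega_iv_i^2\le\sum_{i\in S,\,j\notin S}c_{ij}\omega_i.$$

Choose sets $S\ni o$ along which the right side tends to zero. By connectedness, these sets eventually contain any given player. So the sum on the left stays away from zero, and $\lambda\le\frac12\|c\|\Phi(b)$.

Finally, consider a tree with $1<b<\mathrm{br}$. Take $q$ from Lemma A.1(i), and put $v_i^2=b^{|i|}q_i\le1$. Let each $i\ne o$ send the amount $v_i^2/\sqrt b$ to her parent $j$. This is at most $v_iv_j$, because $v_i\le\sqrt b\,v_j$. Each player $j$ receives $\sqrt b\,v_j^2$, so her net receipt is at least $\Phi(b)v_j^2$. Summing over $S$ gives (9) with $\lambda=\Phi(b)$. □

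**Corollary 3.** *Assume unit stakes.*

*(i) On graphs of subexponential growth, including all lattices $\mathbb Z^k$, we have $\Lambda=0$.*

*(ii) On the ν-regular tree, $\Lambda=\nu-2$.*

*(iii) On a tree, $\Lambda>0$ if and only if $\mathrm{br}>1$. On a Cayley graph, $\Lambda>0$ if and only if growth is exponential.*

**Proof.** Part (i) and the first claim of (iii) are immediate. The second claim of (iii) follows from Lemma A.1(ii), because adding edges cannot lower $\Lambda$.

On the regular tree, a finite set $S$ spans fewer than $|S|$ edges, so $\chi\ge\nu-2$. Also, $\mathrm{br}\le\nu-1$, and $\|c\|=2\sqrt{\nu-1}$ by Lemma A.1(iii). The upper bound in Proposition 5 is therefore at most $\nu-2$. □

The conditions in Corollaries 2 and 3 are different. On a line, exact fictitious play can fail, but any positive noise guarantees convergence. The lamplighter group is amenable and has exponential growth. On its Cayley graphs, regrets cannot all stay above a common positive bound, and yet small noise does not guarantee convergence.

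**Example 1** *(Logit cycles).* On the ν-regular tree, logit fictitious play can cycle whenever $\eta<\nu-2$. Assign integer levels so that each player has $\nu-1$ neighbors one level up and one neighbor one level down. Let $F_{ij}=\beta\eta$ when $j$ is above $i$. Beliefs that depend only on the level $l$ modulo $L$ satisfy

$$\dot a_l=\tanh\big(\beta[(\nu-1)a_{l+1}-a_{l-1}]\big)-a_l.$$

At zero, the eigenvalues are $-1+\beta[(\nu-1)\zeta-\zeta^{-1}]$, where $\zeta^L=1$. Choose $L\ge5$ so large that

$$\beta_0=\frac{1}{(\nu-2)\cos(2\pi/L)}<\frac1\eta.$$

At $\beta_0$, the only eigenvalues on the imaginary axis are those with $\zeta=e^{\pm2\pi\mathrm i/L}$. They are simple and nonzero, and they cross transversally. Lemma A.2 gives a nonconstant periodic solution for some $\beta$ with $\beta\eta<1$.

On finite grids, noise removes the dependence on size found in Corollary 1.

**Corollary 4.** *Consider a finite connected subgraph of $\mathbb Z^k$ with unit stakes and at most $K\ge2$ strategies per player. Let $0<\varepsilon\le1$ and $\eta=\varepsilon/(2\log K)$. Under logit fictitious play, beliefs form an ε-equilibrium for all $\tau\ge C\varepsilon^{-k-1}$, where $C$ depends only on $k$ and $K$.*

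**Proof.** Fix any player $o$, and take $b=1+\eta/(2k)$, so that $\|c\|\Phi(b)\le\eta$. Multiply (11) by $\omega_i$ and sum over all players. The right side becomes $\sum_{\{i,j\}}(\omega_i-\omega_j)\dot\alpha_i\cdot A_{ij}\dot\alpha_j$, which is at most $\frac\eta2\sum_i\omega_i\|\dot\alpha_i\|^2$ by (12). Hence $\tau\sum_i\omega_iW_i$ is nonincreasing.

We have $|W_i-r_i|\le\eta\log K=\varepsilon/2$, $r_i\le4k$, and $\sum_i\omega_i=O(\eta^{-k})$. It follows that $r_o\le\varepsilon/2+O(\eta^{-k})/\tau$. □

## 5. Discrete-time fictitious play

Let players choose pure strategies at stages $t=0,1,\dots$, and let $\alpha^d(t)$ record their frequencies before stage $t$. In a *DTFP*, all players best respond to $\alpha^d(t)$ from some stage on. In *stochastic fictitious play*, player $i$ draws her strategy from $Q_i(p_i(\alpha^d(t)))$. The passage to continuous time below is in the spirit of Harris (1998) and Hofbauer and Sorin (2006).

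**Proposition 6.** *(i) Every DTFP satisfies $\limsup_t\sum_{i\in S}r_i(\alpha^d(t))\le2c(\partial S)$ for all finite $S$.*

*(ii) The network of Proposition 2 has a DTFP with $r_i(\alpha^d(t))\ge\rho_i/12$ for all $i$ and all $t\ge1$. Hence Corollary 2 holds also for DTFP.*

*(iii) If $\eta>\Lambda$, stochastic fictitious play converges almost surely to the perturbed equilibrium.*

**Proof.** Interpolate $Y(t)=t\alpha^d(t)$ linearly. Any sequence $t_n\to\infty$ has a subsequence along which $Y(\sigma t_n)/t_n$ converges to a Lipschitz path $Z(\sigma)$, for each player and locally uniformly in $\sigma$. This follows from the Arzelà–Ascoli theorem and a diagonal argument.

*(i)* Suppose that $x$ is not a best response for player $i$ to $Z(\sigma)/\sigma$. For large $n$, she does not use $x$ at any stage $t$ with $t/t_n$ near $\sigma$. So the corresponding coordinate of $Z_i$ is locally constant. Thus, for every $\sigma_0\in(0,1)$, the path $\tau\mapsto Z(\sigma_0\tau)/(\sigma_0\tau)$ is the belief path of a CTFP. Apply (3) at $\tau=1/\sigma_0$, and let $\sigma_0\to0$. This gives the bound at $Z(1)=\lim_n\alpha^d(t_n)$.

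*(ii)* Let all players start with the same strategy and break ties by the same rule. Their common frequencies $a(t)$ make $t\max_x(Ba(t))_x$ nonnegative and nondecreasing, because the chosen strategy attains the maximum and $B$ has a zero diagonal. Hence (5) applies.

*(iii)* The strong law for bounded martingale differences holds almost surely for all players at once. On that event, every limit path satisfies $Z_i'(\sigma)=Q_i(p_i(Z(\sigma)/\sigma))$. So $Z(1)$ is reached by smooth fictitious play after arbitrarily long times. The uniformity in Proposition 3 gives $Z(1)=\mu^*$. □

## 6. Concluding remarks

In a large network, the zero-sum assumption conserves regret, and the geometry of the network determines where that regret can go. Several questions remain open.

The two bounds in Proposition 1 differ by a constant factor, and we have not settled the boundary case $\eta=\Lambda>0$. For logit responses below the threshold, we proved failure of convergence to a point on every graph, but failure of convergence to the equilibrium set only on regular trees. We have not proved a converse to Proposition 6(iii). Finally, our negative results concern specific or topologically generic priors. They do not determine what happens under independently drawn random priors.

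## Appendix A. Results quoted from the literature

**Lemma A.1.** *Assume unit stakes.*

*(i) (Lyons, 1990) On a tree rooted at $o$, let $1<b<\mathrm{br}$. There are numbers $q_i\in[0,b^{-|i|}]$ with $q_o>0$ such that each $q_i$ is the sum of $q_j$ over the children $j$ of $i$.*

*(ii) (Lyons, 1995) Every Cayley graph of a finitely generated infinite group has a spanning tree whose branching number equals the growth rate of the graph.*

*(iii) (Kesten, 1959) The adjacency operator of the ν-regular tree has norm $2\sqrt{\nu-1}$.*

**Lemma A.2** *(Hopf; see Marsden and McCracken, 1976). Let a smooth family of vector fields on $\mathbb R^L$, with parameter β, vanish at the origin. Suppose that at $\beta_0$ the only eigenvalues of the linearization on the imaginary axis are a simple nonzero conjugate pair, whose real part has nonzero derivative in β. Then there are nonconstant periodic solutions arbitrarily close to the origin, for parameters arbitrarily close to $\beta_0$.*
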